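\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{Confidence Sets as Small as the Best Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given samples from an arbitrary distribution on $\R^d$, how small a confidence set can be computed in polynomial time? The basic benchmark is the smallest Euclidean ball with the required coverage. The best previous guarantee, due to Gao, Shan, Srinivas and Vijayaraghavan, allows a small additive slack in coverage and exceeds the volume of this ball by a factor $\exp(\tilde O(\sqrt d))$. We show that for every constant slack the factor can be reduced to $1$.

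We also handle coverage close to one, where additive slack is too coarse. For all fixed $\kappa,\epsilon>0$, we compute in time $\poly(d,1/\alpha_0)$ a single nested family of sets. At every level $\alpha\ge\alpha_0$, its member misses mass at most $(1+\kappa)\alpha$, and has at most $1+\epsilon$ times the volume of the best ball that misses mass $\alpha$. Calibration turns this family into a conformal predictor with finite-sample coverage. Our approach carries the Lagrangian method for compact conformal subgraphs over to Euclidean space. The main new step is a spectral dichotomy: the uncovered points reveal either an ellipsoid of negligible volume that covers many of them, or a way to move toward the center of the best ball.
\end{abstract}

\section{Introduction}

A confidence set for a distribution $\D$ on $\R^d$ is a region that contains a fresh sample with a prescribed probability $1-\alpha$. Conformal prediction~\cite{vovk} attains this coverage with no assumption on $\D$: it takes any nested family of regions and uses held-out data to select one of them. The volume of the selected region depends on the family. Finding a family of small volume is an optimization problem, and in high dimensions it is a difficult one.

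As an example, consider a model that forecasts a time series $d$ steps ahead. Its past errors are samples from an unknown distribution on $\R^d$, which may be biased, multimodal or heavy-tailed. A confidence set for the error, translated to a new forecast, is a prediction region for the whole trajectory. A modest goal is for this region to be no larger than the smallest \emph{ball} with the same coverage. That ball can be estimated from polynomially many samples. The difficulty is computational, since we must decide which samples to leave out, and an error of one percent in the radius costs a factor $1.01^d$ in volume.

Gao, Shan, Srinivas and Vijayaraghavan~\cite{gaoballs} studied this problem, allowing a small additive slack in coverage. They observed that coreset methods lose a factor $\exp(\tilde O(d/\log d))$ in volume, and showed that a loss of $\exp(d^{1-o(1)})$ is computationally unavoidable if the output must itself be a ball. By allowing a different shape, namely an ellipsoid, they reduced the loss to $\exp(\tilde O(\sqrt d))$. To our knowledge this is the best bound known for outputs of any shape. It leaves open whether a polynomial-time algorithm has to lose a factor that grows with the dimension at all.

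\subsection{Conformal Compression in Euclidean Space}

We show that no such loss is needed. We build on the work of Gollapudi, Kollias, Munagala and Vijayaraghavan~\cite{gkmv} on conformal subgraphs. Their problem is also hard as stated, and they make it tractable by relaxing the \emph{missed} mass by a factor $1+\kappa$. They then trade size against mass through the Lagrangian
\[
 \text{size}(S)-\lambda\cdot\text{mass}(S),
\]
whose minimizers are nested in $\lambda$ and can therefore be calibrated. We follow this plan with volume as the size. A graph supplies a finite ground set on which to optimize, and $\R^d$ does not. Most of our work goes into constructing one: a partition into polynomially many cells, whose unions compete with every ball.

We make three contributions.

\textbf{1. Optimal Volume (Section~\ref{sec:statement}).}
For every constant additive slack in coverage, we compute in polynomial time a set whose volume is at most that of the best ball (Theorem~\ref{thm:additive}). The same holds against the total volume of the best $k$ balls, for any fixed $k$.

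\textbf{2. High Coverage and Monotonicity (Sections~\ref{sec:statement} and~\ref{sec:calibration}).}
For fixed $\kappa,\epsilon>0$, we miss at most $1+\kappa$ times as much mass as the best ball and use at most $1+\epsilon$ times its volume, in time polynomial in $d$ and $1/\alpha$. One nested family achieves this at all levels at once (Theorem~\ref{thm:main}), although the optimal balls need not be nested. This gives a conformal predictor with the same volume guarantee (Theorem~\ref{thm:conformal}).

\textbf{3. A Spectral Dichotomy (Section~\ref{sec:locate}).}
The dependence on the dimension is removed by a short geometric argument. Given a tentative center, we examine a weighted second moment of the points that lie too far from it. If its large eigenvalues have a large sum, a very small ellipsoid covers many of these points, and adding it improves the Lagrangian. Otherwise, a random combination of the top eigenvectors points toward the optimal center with constant probability. This step alone gives a volume ratio of $e^{O(1+1/\kappa)}$.

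Our results concern approximability. The exponents in the running times are large and depend on the slack parameters. Our sets have polynomial-size descriptions and efficient membership tests, but they are not convex. By comparison, the algorithm of~\cite{gaoballs} is simpler and returns a single ellipsoid.

\subsection{Related Work}

\paragraph{Minimum Volume Sets.}
The statistical theory of minimum volume sets is well developed~\cite{polonik,scottnowak}. There, the Lagrangian above is known as the excess mass criterion. Conformal sets built from density estimates have asymptotically optimal volume under smoothness assumptions~\cite{lei}. Without such assumptions one needs a restricted benchmark. The view of conformal prediction as selection from a nested family is developed in~\cite{gupta}.

\paragraph{Efficient Algorithms with Volume Guarantees.}
The work closest to ours is~\cite{gaoballs}, which also treats unions of balls, again with a loss exponential in a power of $d$. The idea of stretching a ball along directions of high variance comes from that paper. There, one ellipsoid has to contain almost all the points of the optimal ball. We ask each ellipsoid to contain only a small fraction of the uncovered points, whether or not they belong to the optimal ball, and this lets us make its volume negligible.

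The same authors treat unions of intervals on the line~\cite{gaovolume} and ellipsoids of condition number $\beta$~\cite{gaoellipsoids}. For ellipsoids they miss mass $O(\alpha/\gamma)$ and lose a factor $(4\beta)^{O(\gamma d)}$ in volume. For constant $\gamma$ this is exponential in $d$ even when $\beta=1$. The framework of~\cite{gkmv} concerns finite hypergraphs and does not address volume in $\R^d$.

\paragraph{Robust Estimation and Polynomial Approximation.}
Moving a center toward a guessed uncovered inlier is the basis of coreset algorithms for enclosing balls~\cite{bhi,bc}. Reading a displacement of the mean from large eigenvalues is central to robust and list-decodable estimation~\cite{dkklms,lrv,csv}. That literature assumes moment bounds on the inliers, and our small ellipsoids take the place of this assumption. Our convex relaxation follows the use of polynomial regression in agnostic learning~\cite{kkms} and of one-sided approximation in reliable learning~\cite{kt}. Its analysis uses an upper sandwiching polynomial for a threshold function~\cite{dgjsv}, which we build by the Fourier mollification method of~\cite{knw}.

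\section{Modeling Confidence Sets}
\label{sec:model}

\subsection{Distribution-free Setting}

Let $\D$ be any Borel probability measure on $\R^d$. Balls are closed and Euclidean, and a single point counts as a ball and as an ellipsoid. Our benchmark is
\[
 v_\D(\alpha)=\inf\{\vol(B): B \text{ is a ball and } \D(B)\ge 1-\alpha\}.
\]
The algorithm sees $n$ independent samples, whose empirical measure we denote by $\nu$. We define $v_\nu$ in the same way. Since samples are real vectors, we measure time in the real-arithmetic model, with elementary functions, symmetric eigendecomposition and Gaussian sampling as primitives.

\subsection{Description Size and Generalization}

The sample itself has volume zero and full empirical mass, so we must limit the complexity of the output. Let $\mathcal F(\sigma,\ell)$ be the family of sets defined by a Boolean formula with at most $\sigma$ leaves, where each leaf is an inequality $p(x)\ge0$ for a polynomial $p$ of degree at most $\ell$.

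\begin{lemma}[Uniform Convergence]
\label{lem:uniform}
Fix $\ell$. With $n=\poly(d,\sigma,1/\xi,\log(1/\delta))$ samples, with probability at least $1-\delta$, every $S\in\mathcal F(\sigma,\ell)$ satisfies $|\nu(S)-\D(S)|\le\xi$.
\end{lemma}

\begin{proof}
A single leaf ranges over a class of VC dimension at most $a=\binom{d+\ell}{\ell}$, and there are $2^{O(\sigma)}$ formula shapes. By Sauer's lemma, the family has at most $2^{O(\sigma)}(m+1)^{a\sigma}$ traces on $m$ points. Its VC dimension is therefore $O(a\sigma\log(2a\sigma))$, and the Vapnik--Chervonenkis theorem~\cite{vc} applies.
\end{proof}

All our sets will lie in $\mathcal F(\sigma,\ell)$ for a constant $\ell$ and a polynomial $\sigma$ that \emph{does not depend on $n$}. We can therefore design the algorithm for $\nu$ and transfer its guarantees to $\D$ at the end.

\section{The Nested Confidence Set Problem}
\label{sec:statement}

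\paragraph{Problem Statement.} We measure a set by the mass it misses and by its volume, in the bicriteria form used in~\cite{gkmv}.

\begin{definition}[Bicriteria approximation]
A set $S$ is a \emph{$(1+\kappa,1+\epsilon)$-approximation at level $\alpha$} if
\[
 \D(S)\ge 1-(1+\kappa)\alpha
 \qquad\text{and}\qquad
 \vol(S)\le(1+\epsilon)\,v_\D(\alpha).
\]
\end{definition}

Some slack in coverage is necessary. Suppose $\D$ has one atom and is otherwise uniform on a cube. No fixed number of samples can distinguish an atom of mass $1-\alpha$ from an atom of mass slightly below $1-\alpha$. With $\kappa=0$, the output must have volume zero in the first case and positive volume in the second.

\medskip
\noindent\textbf{Monotonicity.} A family $\{S(\alpha)\}$ is \emph{monotone} if $\alpha_1\ge\alpha_2$ implies $S(\alpha_1)\subseteq S(\alpha_2)$. Monotone families of balls cannot achieve any finite volume ratio, even with unlimited computation.

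\begin{example}
Put mass $0.4$ at the origin, and spread mass $0.6$ uniformly over a unit ball centered at $z$. Let $\kappa<1/2$. An approximation at level $0.6$ has volume zero and positive mass, so it contains the origin. An approximation at level $0.4$ has mass above $0.4$, so it meets the unit ball. A ball that does both has radius at least $(\|z\|-1)/2$, while $v_\D(0.4)$ is at most the volume of a unit ball.
\end{example}

We can now state the two main results.

\begin{theorem}[Proved in Appendix~\ref{app:main}]
\label{thm:main}
Fix $\kappa,\epsilon\in(0,1]$. Given $\alpha_0,\delta\in(0,1/2]$ and samples from any $\D$, a randomized algorithm with $\poly(d,1/\alpha_0,\log(1/\delta))$ samples and time outputs a finite chain of sets, together with a monotone selection $\alpha\mapsto S(\alpha)$ from this chain. With probability at least $1-\delta$, simultaneously for all $\alpha\in[\alpha_0,1)$, the set $S(\alpha)$ is a $(1+\kappa,1+\epsilon)$-approximation at level $\alpha$.
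\end{theorem}

\begin{theorem}[Proved in Appendix~\ref{app:additive}]
\label{thm:additive}
Fix $\gamma\in(0,1)$ and an integer $k\ge1$. Given $\phi\in(0,1]$, $\delta\in(0,1/2]$ and samples from any $\D$, a randomized algorithm with $\poly(d,\log(1/\delta))$ samples and time outputs a set $S$ such that, with probability at least $1-\delta$,
\[
 \D(S)\ge\phi-\gamma
 \qquad\text{and}\qquad
 \vol(S)\le\inf\Bigl\{\sum_{i=1}^k\vol(B_i): B_1,\dots,B_k\text{ are balls},\ \D\Bigl(\bigcup_iB_i\Bigr)\ge\phi\Bigr\}.
\]
\end{theorem}

The case $k=1$ of Theorem~\ref{thm:additive} is the problem of~\cite{gaoballs}, with volume ratio $1$.

\section{Algorithm for Nested Confidence Sets}
\label{sec:algorithm}

The algorithm has three stages. The first captures nearly all the points of the optimal ball within a constant multiple of its volume. The second solves a convex program inside this region, and obtains a fractional set of nearly optimal volume. The third turns the fractional sets for all levels into one chain of ordinary sets.

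In the first two stages we fix $\alpha\in(0,1]$ and a guess for the optimal radius, and we rescale so that this radius is $\sqrt d$. Let $V$ be the volume of a ball of that radius. For a center $\mu$, define
\[
 h_\mu(x)=\|x-\mu\|^2-d,
 \qquad
 B_\mu(a)=\{x:h_\mu(x)\le a\}.
\]
For $a\ge-d$ the ball $B_\mu(a)$ has volume $(1+a/d)^{d/2}V$, and otherwise it is empty. Hence
\begin{equation}
\label{eq:vol}
 \vol(B_\mu(a))\le e^{a/2}\,V\qquad\text{for all } a\in\R.
\end{equation}
We use the parameters
\[
 \rho=\frac{\kappa}{1+\kappa},
 \qquad
 t=\frac{64}{\rho},
 \qquad
 L=2\ln\frac{d+1}{\epsilon\kappa\alpha}.
\]
Note that $t$ depends on neither $d$ nor $\alpha$.

\subsection{Locating the Optimal Ball}
\label{sec:locate}

Let $B$ be a ball of radius $\sqrt d$ with $\nu(B)\ge1-\alpha$. Call a pair $(\mu,F)$, consisting of a center and a set, \emph{good for $B$} if
\[
 \nu\bigl(B\setminus(F\cup B_\mu(t))\bigr)\le\kappa\alpha.
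\]
We seek a good pair in which $F$ has negligible volume. The multiplicative slack enters as follows. While the pair is not good, at least a $\rho$ fraction of the uncovered points lie in $B$, however small $\alpha$ is.

The set $F$ will be a union of ellipsoids of the following form. For a subspace $W$ with orthogonal projection $\Pi_W$, let
\[
 T(\mu,W)=\bigl\{x:\ \|\Pi_W(x-\mu)\|^2\ge 2\bigl(h_\mu(x)+\dim W+L\bigr)\bigr\}.
\]

\begin{lemma}[Small Ellipsoids]
\label{lem:small}
The set $T(\mu,W)$ is empty or an ellipsoid, and its volume is at most $e^{-L/2}V$.
\end{lemma}

\begin{proof}
Put $y=x-\mu$ and $w=\dim W$. The defining inequality can be rewritten as
\[
 \|y-\Pi_Wy\|^2+\tfrac12\|\Pi_Wy\|^2\le d-w-L.
\]
So $T(\mu,W)$ is $B_\mu(-w-L)$ stretched by $\sqrt2$ along $W$. By~\eqref{eq:vol}, its volume is at most $2^{w/2}e^{-(w+L)/2}V\le e^{-L/2}V$.
\end{proof}

\paragraph{Algorithm.} The procedure \textsc{Locate} starts with $\mu$ equal to a sample point, $F=\emptyset$ and $b=d$. The number $b$ is meant to bound the squared distance from $\mu$ to the center of $B$. While $b\ge0$, the procedure sets $s=t+b$ and performs the following round.

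\begin{enumerate}
 \item Let $P$ be the set of sample points outside $F\cup B_\mu(t)$. If $\nu(P)\le\kappa\alpha$, record $(\mu,F)$ and halt.
 \item With $x$ drawn from $\nu$ conditioned on $P$, form the matrix
 \[
  M=\E\left[\frac{(x-\mu)(x-\mu)^\top}{(h_\mu(x)+b)^2}\right].
 \]
 Let $\lambda_1,\dots,\lambda_w$ be its eigenvalues that are at least $8/s^2$, with orthonormal eigenvectors $v_1,\dots,v_w$ spanning $W$. If $\nu(P\cap T(\mu,W))\ge\nu(P)/(d+1)$, add $T(\mu,W)$ to $F$ and return to Step~1.
 \item Record $(\mu,F)$, and define $r>0$ by $r^2=\rho s^2/(512(s+L))$. If $w\ge1$, draw independent uniform signs $\zeta_1,\dots,\zeta_w$, form the unit vector
 \[
  g=\frac{\sum_j\zeta_j\sqrt{\lambda_j}\,v_j}{\sqrt{\sum_j\lambda_j}},
 \]
 and with probability $1/2$ replace $\mu$ by $\mu+rg$. In all cases, replace $b$ by $b-r^2$.
\end{enumerate}

Step~2 is a descent step for the Lagrangian $\vol(F)-\lambda\nu(F)$ at $\lambda=\epsilon V$, since each ellipsoid it adds has volume at most $\epsilon V$ times the new mass it covers. When this step is unavailable, we show that Step~3 can make progress.

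\begin{theorem}[Localization, proved in Appendix~\ref{app:locate}]
\label{thm:locate}
A run of \textsc{Locate} takes $\poly(n,d,1/(\epsilon\kappa\alpha))$ time. Every recorded $F$ is a union of at most $(d+1)/(\kappa\alpha)$ ellipsoids, whose volumes sum to at most $\epsilon V$. Suppose $B$ has radius $\sqrt d$, satisfies $\nu(B)\ge1-\alpha$, and contains the starting point. Then some recorded pair is good for $B$ with probability at least
\[
 (d+1)^{-O(1/\kappa)}\,(\epsilon\kappa\alpha)^{O(1)}.
\]
\end{theorem}

For fixed $\kappa$, we repeat the procedure polynomially many times from every sample point. The resulting list contains a good pair with high probability. For that pair, the set $F\cup B_\mu(t)$ misses empirical mass at most $(1+\kappa)\alpha$ and has volume at most $(\epsilon+e^{32(1+1/\kappa)})V$. This ratio is already independent of the dimension.

\subsection{Convex Relaxation}
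\label{sec:relax}

We next reduce the constant to $1+O(\epsilon)$. Fix a recorded pair $(\mu,F)$. Partition $[-d,t]$ into $\lceil(d+t)/\epsilon\rceil$ intervals of equal length. Their preimages under $h_\mu$ partition $B_\mu(t)$ into \emph{shells}. Call a function $p:\R^d\to[0,\infty)$ \emph{admissible} if it vanishes outside $B_\mu(t)$, and agrees on each shell with a sum-of-squares polynomial of degree at most $\ell$. We solve
\begin{equation}
\label{eq:relax}
\begin{aligned}
 \text{minimize}\quad & \E_{x\sim\nu}\bigl[\one\{x\notin F\}\cdot\max(0,1-p(x))\bigr]\\
 \text{subject to}\quad & \textstyle\int p(x)\,dx\le(1+8\epsilon)V,\qquad p\text{ is admissible}.
\end{aligned}
\end{equation}
The next lemma shows that a constant degree suffices. Its lower bound on $p$ holds pointwise, which is why we need no assumption on the data.

\begin{lemma}[Polynomial Majorant, proved in Appendix~\ref{app:relax}]
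\label{lem:majorant}
There is an even $\ell=\ell(\kappa,\epsilon)\ge2$ with the following property. For every $\mu$ and every ball $B$ of radius $\sqrt d$, some admissible $p$ satisfies $p\ge1$ on $B\cap B_\mu(t)$ and $\int p\le(1+8\epsilon)V$.
\end{lemma}

For a good pair, the optimum of~\eqref{eq:relax} is therefore at most $(1+\kappa)\alpha$. To describe the output of this stage, put $q=\lceil e^{t/2}/\epsilon\rceil$. A \emph{fractional set of scale $V$} is a function $f:\R^d\to\{0,1/q,\dots,1\}$, given together with a list of ellipsoids that cover $\{f>0\}$ and have total volume at most $(1+e^{t/2})V$. We write $\nu(f)=\E_\nu[f]$. A search over the radius gives the following statement, in the original coordinates.

\begin{lemma}[One Level, proved in Appendix~\ref{app:relax}]
\label{lem:level}
Fix $\kappa,\epsilon\in(0,1]$. Given $\alpha\in(0,1)$, in time $\poly(n,d,1/\alpha,\log(1/\delta))$ we can compute a number $V$ and a fractional set $f$ of scale $V$. The level sets of $f$ lie in $\mathcal F(\poly(d,1/\alpha),\ell)$. With probability at least $1-\delta$,
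\[
 V\le(1+\epsilon)v_\nu(\alpha),
 \qquad
 \textstyle\int f\le(1+10\epsilon)V,
 \qquad
 \nu(f)\ge1-(1+2\kappa)\alpha.
\]
\end{lemma}

\subsection{The Lagrangian Chain and Monotonicity}
\label{sec:chain}

We apply Lemma~\ref{lem:level} at the levels $\alpha_0,(1+\kappa)\alpha_0,(1+\kappa)^2\alpha_0,\dots$ that are below $1$. This produces $J=O(\kappa^{-1}\log(1/\alpha_0))$ fractional sets, which may be unrelated to each other. Their joint values partition $\R^d$ into at most $(q+1)^J=\poly(1/\alpha_0)$ parts. After cutting these parts into slabs of small mass, we have the finite ground set we wanted.

\paragraph{Lagrangian.} On this ground set we minimize $\vol(S)-\lambda\nu(S)$, using estimated volumes. We rely on the two structural facts behind~\cite{gkmv}: the minimizers are nested in $\lambda$, and an optimal fractional solution interpolates between consecutive minimizers. Here each sample lies in a single cell, so the parametric minimum cut reduces to sorting the cells by density. Rounding costs almost nothing, because consecutive sets in the sorted order differ by one cell.

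\begin{lemma}[Nesting, proved in Appendix~\ref{app:chain}]
\label{lem:chain}
Fix $\kappa,\epsilon\in(0,1]$. Let $f_1,\dots,f_J$ be fractional sets of scales $V_1,\dots,V_J$, with level sets in $\mathcal F(\sigma,\ell)$, and let $\xi\in(0,1)$. In time $\poly(n,d,\sigma,(q+1)^J,1/\xi,\log(1/\delta))$ and polynomial in the lengths of the ellipsoid lists, we can compute a chain
\[
 \emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_N\subseteq S_{N+1}=\R^d
\]
of sets in $\mathcal F(\poly(\sigma,(q+1)^J,1/\xi),\ell)$. With probability at least $1-\delta$, for every $j$ and every $\theta\in[0,1]$, some $S_i$ satisfies
\[
 \vol(S_i)\le\theta\Bigl(\int f_j+\epsilon V_j\Bigr)
 \qquad\text{and}\qquad
 \nu(S_i)\ge\theta\,\nu(f_j)-\xi.
\]
\end{lemma}

Theorem~\ref{thm:main} uses $\theta=1$. Theorem~\ref{thm:additive} uses $\theta$ slightly below $1$, which exchanges the remaining excess volume for a small amount of mass.

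\subsection{Optimal Volume in Conformal Prediction}
\label{sec:calibration}

Build the chain from samples $Y_1,\dots,Y_n$, and hold out $Y_{n+1},\dots,Y_{n+m}$. Give each point $x$ the score $\min\{i:x\in S_i\}$. Let $\hat S(\alpha)$ be the member of the chain indexed by the $\lceil(1-\alpha)(m+1)\rceil$-th smallest held-out score, or $\R^d$ if this rank exceeds $m$.

\begin{theorem}[Proved in Appendix~\ref{app:conformal}]
\label{thm:conformal}
Fix $\kappa,\epsilon\in(0,1]$, and let $\alpha_0,\delta\in(0,1/2]$. Build the chain by Theorem~\ref{thm:main} with parameters $(\kappa/3,\epsilon,\alpha_0/2,\delta/2)$. Let $m\ge C\log(1/\delta)/(\kappa\alpha_0)^2$, for a sufficiently large absolute constant $C$.
\begin{enumerate}
 \item \textbf{Validity:} If $Y_1,\dots,Y_{n+m+1}$ are exchangeable, then for every $\alpha\in(0,1)$,
 \[ \mathbb P\bigl(Y_{n+m+1}\in\hat S(\alpha)\bigr)\ge1-\alpha. \]
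 \item \textbf{Volume:} If they are independent samples from $\D$, then with probability at least $1-\delta$, simultaneously for all $\alpha\in[\alpha_0,1)$,
 \[ \vol(\hat S(\alpha))\le(1+\epsilon)\,v_\D\Bigl(\frac{\alpha}{1+\kappa}\Bigr). \]
\end{enumerate}
\end{theorem}

\section{Conclusion}

For every constant slack in coverage, the volume of the best ball can be matched in polynomial time, for every distribution and in every dimension. Several questions remain. Our relaxation has degree $e^{O(1/\kappa)}/\epsilon^4$, and we do not know how the exponent of the running time must depend on the slack. We also do not know the best ratio attainable by a convex output.

Our argument uses the Euclidean structure in two places: the volume of the ellipsoids in Lemma~\ref{lem:small}, and the fact that $h_\mu-h_c$ is an affine function. It would be interesting to find substitutes for other benchmarks, such as the translates and dilates of a general convex body.

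\appendix

\section{Proof of Theorem~\ref{thm:locate}}
\label{app:locate}

\subsection{The Cost of the Ellipsoids}

Step~2 is reached only when $\nu(P)>\kappa\alpha$, and $P$ is disjoint from $F$. So each added ellipsoid increases $\nu(F)$ by at least $\kappa\alpha/(d+1)$. Since $F$ only grows, at most $(d+1)/(\kappa\alpha)$ ellipsoids are added during the whole run. By Lemma~\ref{lem:small}, each has volume at most
\[
 e^{-L/2}V=\frac{\kappa\alpha}{d+1}\cdot\epsilon V.
\]
Their volumes therefore sum to at most $\epsilon V$.

\subsection{The Spectral Dichotomy}

In this subsection, all quantities refer to a moment at which Step~3 begins. Write $M_W=\sum_{j\le w}\lambda_jv_jv_j^\top$. Every $x\in P$ has $h_\mu(x)>t$, and $b\ge0$, so
\begin{equation}
\label{eq:denominator}
 h_\mu(x)+b\ge s\ge1
 \qquad\text{and}\qquad
 \frac{h_\mu(x)}{(h_\mu(x)+b)^2}\le\frac1s.
\end{equation}

\begin{lemma}[Small Trace]
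\label{lem:trace}
We have $\tr M_W\le4(s+L)/s^2$.
\end{lemma}

\begin{proof}
The trace is the average over $x\in P$ of
\[
 Q(x)=\frac{\|\Pi_W(x-\mu)\|^2}{(h_\mu(x)+b)^2}.
\]
The numerator is at most $d+h_\mu(x)$, so~\eqref{eq:denominator} gives $Q(x)\le d/s^2+1/s\le(d+1)/s$. The test in Step~2 failed, so the points of $T(\mu,W)$ form less than a $1/(d+1)$ fraction of $P$. They contribute at most $1/s$ to the average.

For every other point, the numerator is less than $2(h_\mu(x)+w+L)$, so $Q(x)\le2/s+2(w+L)/s^2$. Thus
\[
 \tr M_W\le\frac3s+\frac{2L}{s^2}+\frac{2w}{s^2}.
\]
Each $\lambda_j$ is at least $8/s^2$, so the last term is at most $\frac14\tr M_W$. Rearranging gives $\tr M_W\le4/s+8L/(3s^2)$, which proves the lemma.
\end{proof}

Let $c$ be the center of $B$, and put $u=c-\mu$.

\begin{lemma}[Large Correlation]
\label{lem:correlation}
Suppose that $(\mu,F)$ is not good for $B$, and that $b-s/2\le\|u\|^2\le b$. Then $u^\top M_Wu\ge\rho/32$.
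\end{lemma}

\begin{proof}
We have $\nu(P\cap B)>\kappa\alpha$ and $\nu(P\setminus B)\le\alpha$. So at least a $\rho$ fraction of $P$ lies in $B$. For $x\in P\cap B$, expanding $\|x-\mu-u\|^2\le d$ gives
\[
 2\langle x-\mu,u\rangle\ \ge\ h_\mu(x)+\|u\|^2\ \ge\ h_\mu(x)+b-\frac s2\ \ge\ \frac{h_\mu(x)+b}{2},
\]
where the last step uses~\eqref{eq:denominator}. Hence $\langle x-\mu,u\rangle^2/(h_\mu(x)+b)^2\ge1/16$ for these points. The remaining points contribute nonnegative terms, so $u^\top Mu\ge\rho/16$.

All eigenvalues of $M-M_W$ are below $8/s^2$. Since $s^2=(t+b)^2\ge4tb$,
\[
 u^\top(M-M_W)u\le\frac{8b}{s^2}\le\frac2t=\frac{\rho}{32}.
\]
Subtracting gives the claim.
\end{proof}

\subsection{The Random Walk}

We claim that if $\|u\|^2\le b$ at the start of Step~3, and the recorded pair is not good, then $\|u\|^2\le b$ still holds after Step~3 with probability at least $3/64$. There are two cases.

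\begin{itemize}
 \item \textbf{Case 1: $\|u\|^2<b-s/2$.} With probability at least $1/2$ the center does not move. Since $r^2\le s/512$, we then have $\|u\|^2\le b-r^2$.

 \item \textbf{Case 2: $\|u\|^2\ge b-s/2$.} Lemma~\ref{lem:correlation} shows that $w\ge1$. Let $X=\langle g,u\rangle$. By Lemmas~\ref{lem:trace} and~\ref{lem:correlation},
 \[
  \E[X^2]=\frac{u^\top M_Wu}{\tr M_W}\ge\frac{\rho s^2}{128(s+L)}=4r^2.
 \]
 As a weighted sum of independent signs, $X$ is symmetric and satisfies $\E[X^4]\le3\,\E[X^2]^2$. The Paley--Zygmund inequality gives $\mathbb P(X^2\ge\frac14\E[X^2])\ge3/16$, so $\mathbb P(X\ge r)\ge3/32$. With probability at least $3/64$, this event occurs and the center moves. In that case
 \[
  \|u-rg\|^2=\|u\|^2-2rX+r^2\le b-r^2.
 \]
\end{itemize}

The successive values of $b$ are deterministic. Let $I$ be the number of rounds needed to make $b$ negative. To bound it, consider $\Psi(s)=\ln s-L/s$. Its derivative $(s+L)/s^2$ is decreasing, so a round lowers $\Psi$ by at least $r^2(s+L)/s^2=\rho/512$. Every round starts with $s\in[t,t+d]$, and $\Psi(t+d)-\Psi(t)\le\ln(d+1)+L/t$. Therefore
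\[
 I\le1+\frac{512}{\rho}\ln(d+1)+8L.
\]
Together with the bound on the number of ellipsoids, this gives the running time.

The inequality $\|u\|^2\le b$ holds initially, because the starting point lies in $B$. If the procedure halts in Step~1, the pair it records is good. So by induction on $i$, with probability at least $(3/64)^i$, either a good pair is recorded in the first $i$ rounds or $\|u\|^2\le b$ holds after them. For $i=I$ the second alternative is impossible, since $b<0$. A good pair is thus recorded with probability at least
\[
 (3/64)^I\ge(d+1)^{-O(1/\kappa)}(\epsilon\kappa\alpha)^{O(1)}.
\]
This proves the theorem. \qed

\section{Proofs of Lemmas~\ref{lem:majorant} and~\ref{lem:level}}
\label{app:relax}

\subsection{Proof of Lemma~\ref{lem:majorant}}

\paragraph{Moving the center.} Let $c$ be the center of $B$. We first find $c'$ with
\begin{equation}
\label{eq:recenter}
 \|c'-\mu\|^2\le t
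 \qquad\text{and}\qquad
 B\cap B_\mu(t)\subseteq B_{c'}(0).
\end{equation}
If $\|c-\mu\|^2\le t$, take $c'=c$. Otherwise put $\theta=t/\|c-\mu\|^2\in(0,1)$ and $c'=\mu+\theta(c-\mu)$. Then $\|c'-\mu\|^2=\theta t\le t$. Moreover, every $x\in B\cap B_\mu(t)$ satisfies
\[
 \|x-c'\|^2=\theta\|x-c\|^2+(1-\theta)\|x-\mu\|^2-\theta(1-\theta)\|c-\mu\|^2\le d+(1-\theta)t-(1-\theta)t=d.
\]

\paragraph{A smooth step.} Put $\eta=\epsilon e^{-t/2}$ and $\omega=1/(\epsilon\eta)$. Let $U$ be a random variable with the Fej\'er density
\[
 K(y)=\frac{1-\cos\omega y}{\pi\omega y^2}=\frac1{2\pi}\int_{-\omega}^{\omega}\Bigl(1-\frac{|a|}{\omega}\Bigr)e^{iay}\,da.
\]
The first formula shows that $U$ is symmetric and that $\mathbb P(U\ge\epsilon)\le2/(\pi\omega\epsilon)\le\eta$. The second shows that $|K^{(j-1)}|\le\omega^j$ everywhere, for each $j\ge1$. Define $\psi(z)=\mathbb P(U\ge z-\epsilon)+\eta$. For all real $z$ and all $j\ge1$,
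\begin{equation}
\label{eq:psi}
 \one\{z\le0\}\le\psi(z)\le\one\{z\le2\epsilon\}+2\eta
 \qquad\text{and}\qquad
 |\psi^{(j)}(z)|\le\omega^j.
\end{equation}

\paragraph{The polynomial.} Let $Z(x)=-2\langle x-\mu,c'-\mu\rangle$, so that
\[
 h_{c'}(x)=h_\mu(x)+\|c'-\mu\|^2+Z(x).
\]
Consider a shell whose interval has left endpoint $a$, and put $z_0=a+\|c'-\mu\|^2$. On this shell,
\begin{equation}
\label{eq:shell}
 z_0+Z(x)\le h_{c'}(x)\le z_0+Z(x)+\epsilon.
\end{equation}
For an even $\ell\ge2$ to be chosen below, define
\[
 G(y)=\sum_{j<\ell}\psi^{(j)}(z_0)\frac{y^j}{j!}+\frac{(\omega y)^\ell}{\ell!}.
\]
Taylor's theorem and~\eqref{eq:psi} give, for all real $y$,
\begin{equation}
\label{eq:taylor}
 \psi(z_0+y)\le G(y)\le\psi(z_0+y)+2\frac{(\omega y)^\ell}{\ell!}.
\end{equation}
In particular, $G$ is a nonnegative polynomial in one variable, and hence a sum of squares. Set $p(x)=G(Z(x))$ on the shell. Doing this on each shell, and setting $p=0$ elsewhere, defines an admissible function.

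If $x\in B\cap B_\mu(t)$, then $z_0+Z(x)\le0$ by~\eqref{eq:recenter} and~\eqref{eq:shell}. So $p(x)\ge1$ by~\eqref{eq:psi} and~\eqref{eq:taylor}.

\paragraph{The integral.} By~\eqref{eq:psi}, \eqref{eq:shell} and~\eqref{eq:taylor}, every $x\in B_\mu(t)$ satisfies
\begin{equation}
\label{eq:upper}
 p(x)\le\one\{x\in B_{c'}(3\epsilon)\}+2\eta+2\frac{(\omega Z(x))^\ell}{\ell!}.
\end{equation}
For $x$ uniform in $B_\mu(t)$ and any unit vector $v$, the moment formula for a ball gives
\[
 \E\langle x-\mu,v\rangle^\ell=\frac{(d+t)^{\ell/2}\,(\ell-1)!!}{(d+2)(d+4)\cdots(d+\ell)}\le(1+t)^{\ell/2}(\ell-1)!!.
\]
Since $\|c'-\mu\|^2\le t$ and $(\ell-1)!!/\ell!=2^{-\ell/2}/(\ell/2)!$, it follows that
\[
 \E\frac{(\omega Z(x))^\ell}{\ell!}\le\frac{\bigl(2\omega^2t(1+t)\bigr)^{\ell/2}}{(\ell/2)!}.
\]
Choose $\ell$ so that the right side is at most $\eta$. Some $\ell\le e^{O(1/\kappa)}/\epsilon^4$ suffices, and the choice does not depend on $d$ or $\alpha$. Integrating~\eqref{eq:upper} and using~\eqref{eq:vol}, we obtain
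\[
 \int p\le e^{3\epsilon/2}V+4\eta\,e^{t/2}V=(e^{3\epsilon/2}+4\epsilon)V\le(1+8\epsilon)V,
\]
since $\epsilon\le1$. \qed

\subsection{Proof of Lemma~\ref{lem:level}}

\paragraph{Solving the relaxation.} Each shell $A$ has nonempty interior, and integrals of monomials over it have closed forms. So we can compute a basis $\varphi_A$ of the polynomials of degree at most $\ell/2$ that is orthonormal in $L^2(A)$. An admissible $p$ equals $\varphi_A^\top X_A\varphi_A$ on $A$ for some $X_A\succeq0$, and then $\int p=\sum_A\tr X_A$.

In these variables the feasible region is $\{X_A\succeq0,\ \sum_A\tr X_A\le(1+8\epsilon)V\}$. It has polynomial dimension, and the ratio of its outer and inner radii is polynomial. The objective is convex and takes values in $[0,1]$ on this region. The ellipsoid method therefore finds a feasible point within $\kappa\alpha$ of the optimum in polynomial time~\cite[Section~2.2]{bubeck}.

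\paragraph{From a solution to a fractional set.} Given a feasible $p$, define
\begin{equation}
\label{eq:f}
 f(x)=\begin{cases}1&\text{if }x\in F,\\ \lceil q\min(1,p(x))\rceil/q&\text{otherwise.}\end{cases}
\end{equation}
This function vanishes outside $F\cup B_\mu(t)$. By Theorem~\ref{thm:locate} and~\eqref{eq:vol}, it is a fractional set of scale $V$, and
\[
 \int f\le\vol(F)+\int p+\frac{\vol(B_\mu(t))}{q}\le(1+10\epsilon)V.
\]
Also, $1-\nu(f)$ is at most the objective value of $p$. The description of $f$ involves at most $(d+1)/(\kappa\alpha)$ ellipsoids and $\lceil(d+t)/\epsilon\rceil$ shells, with one polynomial for each shell. So its level sets lie in $\mathcal F(\poly(d,1/\alpha),\ell)$.

\paragraph{Searching for the radius.} If one point has $\nu$-mass at least $1-\alpha$, return its indicator and $V=0$. Otherwise, a smallest ball of $\nu$-mass at least $1-\alpha$ has radius $R^*>0$. It is the minimum enclosing ball of the sample points it contains, so $R^*$ lies between half their diameter and their diameter. Consider the candidate radii
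\[
 \|x-x'\|\,(1+\epsilon)^{-j/d},
 \qquad x\ne x'\text{ sample points},\quad 0\le j\le\lceil d/\epsilon\rceil.
\]
Since $(1+\epsilon)^{1/\epsilon}\ge2$, some candidate $R$ satisfies $R^*\le R\le(1+\epsilon)^{1/d}R^*$.

Process the candidates in increasing order. For each one, rescale and run \textsc{Locate} from every sample point, with enough repetitions to raise the success probability in Theorem~\ref{thm:locate} to $1-\delta$. Solve~\eqref{eq:relax} for every recorded pair. Stop at the first solution of value at most $(1+2\kappa)\alpha$, and return the function~\eqref{eq:f} and the volume $V$ of the current candidate, both in the original coordinates. If there is no such solution, return $f=0$ and $V=0$.

If the search reaches $R$, let $B$ be the optimal ball enlarged to radius $R$. With probability at least $1-\delta$, some recorded pair is good for $B$. For that pair, the function from Lemma~\ref{lem:majorant} incurs no loss on $F\cup(B\cap B_\mu(t))$, and loss at most $1$ at each other point. Its objective value is thus at most $\alpha+\kappa\alpha$, and the computed solution has value at most $(1+2\kappa)\alpha$. So the search stops no later than $R$, which gives $V\le(1+\epsilon)v_\nu(\alpha)$. \qed

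\section{Proof of Lemma~\ref{lem:chain}}
\label{app:chain}

\paragraph{Cells.} For $1\le i\le\lfloor1/\xi\rfloor$, let $a_i$ be the least real number with $\nu(\{x:x_1\le a_i\})\ge i\xi$. The hyperplanes $\{x_1=a_i\}$, and the open slabs and halfspaces they bound, partition $\R^d$ into at most $2/\xi+1$ pieces. Each piece is either a hyperplane or has $\nu$-mass at most $\xi$.

Refine this partition by the value of $(f_1(x),\dots,f_J(x))$, and discard the parts on which all $f_j$ vanish. Call the remaining parts \emph{cells}; we allow them to be empty. Their number is $N\le(q+1)^J(2/\xi+1)$. Each $f_j$ has a constant value $f_j(C)$ on each cell $C$. Every union of cells has a formula of the size claimed in the lemma.

\paragraph{Volume estimates.} For a cell $C$, let $V(C)$ be the least $V_j$ among the indices with $f_j(C)>0$. We compute a cost $\hat v(C)$ with
\begin{equation}
\label{eq:estimate}
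 \vol(C)\le\hat v(C)\le\vol(C)+\epsilon V(C)/N.
\end{equation}
If $C$ comes from a hyperplane, or if $V(C)=0$, then $\vol(C)=0$ and we set $\hat v(C)=0$.

Otherwise we use the estimator of~\cite{kl}. Take the ellipsoids of an $f_j$ that attains $V(C)$. They cover $C$, and their total volume is some $\Lambda\le(1+e^{t/2})V(C)$. If $\Lambda=0$, again set $\hat v(C)=0$. If not, pick an ellipsoid with probability proportional to its volume, and a uniform point in it. Declare success if the point lies in $C$ and in no earlier ellipsoid of the list. The success probability is $\vol(C)/\Lambda$. By Hoeffding's inequality, $O(e^tN^2\epsilon^{-2}\log(2N/\delta))$ trials estimate $\vol(C)$ to within $\epsilon V(C)/(2N)$, except with probability $\delta/N$. Adding $\epsilon V(C)/(2N)$ to the estimate gives~\eqref{eq:estimate}. From now on we assume that~\eqref{eq:estimate} holds for all cells.

\paragraph{The chain.} List the cells as $C_1,\dots,C_N$, with those of cost zero first and the others in nonincreasing order of $\nu(C)/\hat v(C)$. Let $S_i=C_1\cup\dots\cup C_i$, and let $\hat v(S_i)$ be the sum of the costs of these cells.

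Fix $j$ and $\theta$, and put $\beta=\theta(\int f_j+\epsilon V_j)$. Every cell with $f_j(C)>0$ has $V(C)\le V_j$, so~\eqref{eq:estimate} gives
\[
 \sum_C\theta f_j(C)\,\hat v(C)\le\beta.
\]
Let $i\le N$ be the largest index with $\hat v(S_i)\le\beta$. Then $\vol(S_i)\le\beta$. If $i=N$, then $S_i$ contains $\{f_j>0\}$ and we are done.

Otherwise $\hat v(S_{i+1})>\beta$, so $C_{i+1}$ has positive cost. It therefore does not come from a hyperplane, and $\nu(C_{i+1})\le\xi$. Put $\tau=\nu(C_{i+1})/\hat v(C_{i+1})$. The quantity $\nu(C)-\tau\hat v(C)$ is nonnegative on the first $i+1$ cells and nonpositive on the others. Hence
\[
 \theta\,\nu(f_j)-\tau\beta
 \ \le\ \sum_C\theta f_j(C)\bigl(\nu(C)-\tau\hat v(C)\bigr)
 \ \le\ \nu(S_{i+1})-\tau\hat v(S_{i+1})
 \ \le\ \nu(S_{i+1})-\tau\beta.
\]
It follows that $\nu(S_i)\ge\nu(S_{i+1})-\xi\ge\theta\,\nu(f_j)-\xi$. \qed

\section{Proof of Theorem~\ref{thm:main}}
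\label{app:main}

We prove the theorem with factors $1+13\kappa$ and $1+23\epsilon$. Running the algorithm with $\kappa/13$ and $\epsilon/23$ then gives the stated form.

Let $\alpha_j=(1+\kappa)^j\alpha_0$ for $j\ge0$. For each $j$ with $\alpha_j<1$, Lemma~\ref{lem:level} gives a fractional set $f_j$ of scale $V_j$. The number of such indices is $J\le1+\ln(1/\alpha_0)/\ln(1+\kappa)$. Since $q$ is a constant, $(q+1)^J=\poly(1/\alpha_0)$. Apply Lemma~\ref{lem:chain} with $\xi=\kappa\alpha_0$, and let $S(\alpha)$ be the first set in the chain with
\[
 \nu(S(\alpha))\ge1-(1+12\kappa)\alpha.
\]
This selection is monotone.

Every set in the chain lies in $\mathcal F(\sigma,\ell)$, for some $\sigma=\poly(d,1/\alpha_0)$ that does not depend on $n$. Every ball lies in this family too. By Lemma~\ref{lem:uniform}, polynomially many samples ensure that $\nu$ and $\D$ differ by at most $\kappa\alpha_0$ on all these sets. We divide the failure probability $\delta$ equally among this event, the $J$ uses of Lemma~\ref{lem:level}, and the use of Lemma~\ref{lem:chain}. Assume that none of them fails.

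Fix $\alpha\in[\alpha_0,1)$. Uniform convergence gives $\D(S(\alpha))\ge1-(1+13\kappa)\alpha$, which is the coverage bound.

For the volume, let $j$ be the least index with $\alpha_j\ge(1+\kappa)\alpha$. Then $\alpha_j\le(1+\kappa)^2\alpha$. If $\alpha_j\ge1$, then $(1+12\kappa)\alpha\ge1$, so $S(\alpha)=\emptyset$ and there is nothing to prove. Otherwise, any ball with $\D(B)\ge1-\alpha$ has $\nu(B)\ge1-\alpha_j$, so $v_\nu(\alpha_j)\le v_\D(\alpha)$. Lemmas~\ref{lem:level} and~\ref{lem:chain}, with $\theta=1$, give a set $S_i$ with
\begin{align*}
 \vol(S_i)&\le(1+11\epsilon)(1+\epsilon)\,v_\D(\alpha)\le(1+23\epsilon)\,v_\D(\alpha),\\
 1-\nu(S_i)&\le(1+2\kappa)(1+\kappa)^2\alpha+\kappa\alpha_0\le(1+12\kappa)\alpha.
\end{align*}
The second line shows that $S(\alpha)\subseteq S_i$, and the first then gives the volume bound. \qed

\section{Proof of Theorem~\ref{thm:additive}}
\label{app:additive}

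If $\phi\le\gamma$, output the empty set. Otherwise set $\kappa=\epsilon=\gamma/(k+27)$ and $\alpha=1$. The sets constructed below lie in $\mathcal F(\poly(d),\ell)$, as do unions of $k$ balls. By Lemma~\ref{lem:uniform}, we may assume that $\nu$ and $\D$ differ by at most $\epsilon$ on all of them.

Let $B_1,\dots,B_k$ minimize the total volume subject to $\nu(\bigcup_iB_i)\ge\phi-\epsilon$, and call this minimum $v^*$. By uniform convergence, $v^*$ is at most the infimum in the theorem. We may take each $B_i$ to be the minimum enclosing ball of a nonempty set of sample points. So its radius is either zero, or can be rounded up to one of the candidates in Appendix~\ref{app:relax} at the cost of a factor at most $1+\epsilon$ in volume. Enlarge the balls in this way.

\paragraph{The list.} For every candidate radius, run \textsc{Locate} repeatedly from every sample point. Collect all the resulting triples $(V,\mu,F)$, where $V$ is the volume of a ball of the candidate radius. With $\alpha=1$, the mass hypothesis of Theorem~\ref{thm:locate} holds for every ball. So with high probability, the list contains a good triple for each $B_i$ of positive radius. For each sample point $x$, we also add a triple with $V=0$ and $F=\{x\}$, whose only admissible function is $p=0$. These triples account for the balls of radius zero.

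\paragraph{The relaxation.} For every $k$-tuple of triples, solve the following program to additive accuracy $\epsilon$, by the method of Appendix~\ref{app:relax}:
\[
 \text{minimize}\quad\E_{x\sim\nu}\Bigl[\one\Bigl\{x\notin\bigcup_iF_i\Bigr\}\cdot\max\Bigl(0,1-\sum_ip_i(x)\Bigr)\Bigr].
\]
Here $p_i$ ranges over the admissible functions for the $i$-th triple with $\int p_i\le(1+8\epsilon)V_i$, all written in the original coordinates.

Consider the tuple of good triples, with the functions from Lemma~\ref{lem:majorant}. Inside each $B_i$, the loss vanishes except on mass at most $\kappa=\epsilon$. The optimum is therefore at most $1-\phi+(k+1)\epsilon$. Among all tuples whose computed value is at most $1-\phi+(k+2)\epsilon$, choose one that minimizes $\bar V=\sum_iV_i$. Then $\bar V\le(1+\epsilon)v^*$.

Define $f_i$ from $p_i$ and $F_i$ by~\eqref{eq:f}, and put $f=\min(1,\sum_if_i)$. This is a fractional set of scale $\bar V$, with
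\[
 \int f\le(1+10\epsilon)\bar V
 \qquad\text{and}\qquad
 \nu(f)\ge\phi-(k+2)\epsilon.
\]

\paragraph{Rounding.} Apply Lemma~\ref{lem:chain} to $f$ alone, with $\xi=\epsilon$, and take $\theta=1/(1+23\epsilon)$. Some set $S_i$ in the chain has
\[
 \vol(S_i)\le\theta(1+11\epsilon)(1+\epsilon)v^*\le v^*
 \qquad\text{and}\qquad
 \nu(S_i)\ge\nu(f)-24\epsilon\ge\phi-(k+26)\epsilon.
\]
Output the first set $S$ in the chain with $\nu(S)\ge\phi-(k+26)\epsilon$. Then $\vol(S)\le v^*$ and $\D(S)\ge\phi-(k+27)\epsilon=\phi-\gamma$. The argument relies on at most $k+2$ random events, and we allow each a failure probability of $\delta/(k+2)$. \qed

\section{Proof of Theorem~\ref{thm:conformal}}
\label{app:conformal}

Condition on $Y_1,\dots,Y_n$ and on the internal randomness of the algorithm. This fixes the chain, which is nested whether or not the algorithm succeeds. The scores of the remaining $m+1$ points are exchangeable. So with probability at least $1-\alpha$, the last score is at most the $\lceil(1-\alpha)(m+1)\rceil$-th smallest of the other $m$, interpreted as $N+1$ if the rank exceeds $m$~\cite{vovk}. Because the chain is nested, this is the event $Y_{n+m+1}\in\hat S(\alpha)$. This proves validity.

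Now suppose the samples are independent. With probability at least $1-\delta/2$, the conclusion of Theorem~\ref{thm:main} holds. By the Dvoretzky--Kiefer--Wolfowitz inequality applied to the scores, with probability at least $1-\delta/2$ the fraction of held-out points in every $S_i$ is within $\kappa\alpha_0/6$ of $\D(S_i)$. Assume both events, and fix $\alpha\in[\alpha_0,1)$.

Let $S=S(\alpha/(1+\kappa))$. Since $\alpha/(1+\kappa)\ge\alpha_0/2$, Theorem~\ref{thm:main} gives $\vol(S)\le(1+\epsilon)v_\D(\alpha/(1+\kappa))$ and
\[
 1-\D(S)\le\frac{1+\kappa/3}{1+\kappa}\,\alpha\le\alpha-\frac{\kappa\alpha_0}{3}.
\]
Since $m\ge6/(\kappa\alpha_0)$, the number of held-out points in $S$ is at least
\[
 \Bigl(1-\alpha+\frac{\kappa\alpha_0}{6}\Bigr)m\ge(1-\alpha)(m+1).
\]
This number is an integer, so it is at least $\lceil(1-\alpha)(m+1)\rceil$. Hence $\hat S(\alpha)\subseteq S$, which gives the volume bound. \qed

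\end{document}
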